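# Learning Automata Without Estimators: A Self-Annealing Reward–Inaction Scheme and Its Comparison with the Pursuit Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learning automaton (LA) must find the best of $r$ actions from random rewards, and the fastest reported LAs do so by storing estimates of the reward probabilities. Oommen and Agache called these estimates the *long-term* perspective of the environment, and the latest response its *short-term* perspective. We show that the short-term perspective alone attains the order of speed of the best estimator methods. We present a reward–inaction automaton, with a fixed learning parameter, whose only memory is its action probability vector. In every environment with reward probabilities $d_1>d_2\ge\dots\ge d_r$, it reaches error probability $\delta$ in $O(H\ln(1/\delta))$ expected iterations, where $H=\sum_{j\ge2}d_1/(d_1-d_j)^2$, once $\ln(1/\delta)$ exceeds a polylogarithmic threshold. For reward probabilities bounded away from 0 and 1, we prove two converses. Each of the four pursuit schemes, however it is tuned, needs a time of order at least $r(d_1-d_2)^{-2}\ln(1/\delta)$, which can be larger by a factor of order $r$. Also, the order $H$ is locally optimal among algorithms with unrestricted memory, up to a constant when the best action has few or many close rivals, and up to $O(\ln^2 r)$ in between.**

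***Index Terms*—Best-arm identification, estimator algorithms, learning automata, rate of convergence, reward–inaction schemes.**

## I. Introduction

A system that learns by trial and error has to decide what to remember about its trials. The learning automaton (LA) is one of the simplest models in which this question can be posed. At each time $t=0,1,\dots$ the automaton selects one of $r\ge2$ actions according to a probability vector $\mathbf P(t)$, starting from the uniform vector. Independently of the past, the environment rewards action $i$ with an unknown probability $d_i$ and penalizes it otherwise. The automaton seeks the action with the largest $d_i$. The classical theory is surveyed in [13].

The classical schemes remember nothing except $\mathbf P(t)$.

*Definition 1:* A variable structure stochastic automaton (VSSA) is a rule
$$\mathbf P(t+1)=F(\mathbf P(t),\alpha(t),\beta(t)),$$
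where $\alpha(t)$ is the chosen action, $\beta(t)$ is the response, and $F$ does not depend on $t$. It is of the *reward–inaction* type if a penalty leaves $\mathbf P(t)$ unchanged.

These schemes were found to be slow. Thathachar and Sastry [17] therefore gave the automaton running estimates of the $d_i$ and let $\mathbf P(t)$ pursue the action with the highest estimate. Oommen and Lanctôt [15] discretized this idea. Finite-time analyses of pursuit appear in [16] and [19], and a gap in the early convergence proofs was identified in [12].

Oommen and Agache [14] described the estimates as the automaton's *long-term* perspective and the latest response as its *short-term* perspective. A VSSA uses only the second, and the original pursuit algorithm uses only the first. They argued for using both, and ranked four pursuit schemes by simulation. In each environment, every scheme received the fastest parameter that met a common accuracy requirement. We adopt this criterion.

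*Definition 2:* Fix a threshold $T\in[3/4,1)$, and let $\tau$ be the first time at which some $p_i(t)\ge T$. For a scheme with learning parameter $\lambda$, let $\mathrm{err}$ be the probability that $\tau=\infty$ or that the action reaching the threshold is not the best one. The *tuned convergence time* is
$$\tau^*(\delta)=\inf\{E[\tau]:\ \lambda\text{ is such that }\mathrm{err}\le\delta\}.$$

For the analysis we number the actions so that $d_1>d_2\ge\dots\ge d_r$. A bar denotes an average over all $r$ actions. We write
$$\Delta_j=d_1-d_j,\qquad G=\sum_{j\ge2}\Delta_j^{-2},\qquad H=d_1G,\qquad k=\Delta_2^2G.$$
The number $k\in[1,r-1]$ is the effective number of close rivals of the best action.

The same problem is studied in statistics as best-arm identification. Successive elimination [7] needs $O\big(\sum_{j\ge2}\Delta_j^{-2}\ln(r/(\delta\Delta_j))\big)$ trials. A procedure whose error is at most $\delta$ in all environments needs at least $(1-d_1)H\ln(1/(2.4\delta))$ trials [10], and the exact asymptotic constant is known [9]. The efficient procedures in this literature keep estimates and counters, which they use to decide when an action has been tried often enough.

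### A. Contribution of this Paper

We ask how much of this speed requires the long-term perspective. Our main result (Theorem 8) is that a reward–inaction VSSA attains, in every environment and for each fixed $T$,
$$\tau^*(\delta)=O\!\left(H\Big[\ln\frac1\delta+\ln r\,\ln\frac{rd_1}{\Delta_2}\Big]\right).\tag{1}$$
The automaton has no reward estimates, no counters and no decreasing parameter schedule. The constant multiplying $H\ln(1/\delta)$ is absolute. The parameter that achieves (1) depends on the average gap $\bar\Delta$, and only logarithmically on the smallest gap.

Three lower bounds place this result. All four schemes of [14] are slower by a factor of order at least $r/k$ (Theorems 1 and 9). The linear reward–inaction scheme can be slower by a factor of order $\sqrt r$ (Theorem 2). Finally, since the bound of [10] does not cover schemes whose accuracy depends on the environment, we prove one that does (Theorem 10).

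The underlying idea is that the inferior actions can serve as a clock. The average amount by which they trail the leader grows steadily, and it can be read from $\mathbf P(t)$. Using its square root as a temperature reproduces the square-root boundary of an elimination procedure.

Several ingredients come from earlier work. Importance-weighted scores are those of Exp3 [3], and inverse-square weights go back to [2]. Such scores have been used for identification, together with an explicit time index, in [1], [18] and [20]. NormalHedge [5] computes a scale from the current regrets under full information. The closest precedent that we know is the scheme of Denisov and Walton [6], a Markov rule on the probability vector with state-dependent steps, which is analyzed for regret. Regret analyses of softmax policy gradient such as [11] use a constant step that shrinks with the smallest gap. We know of no earlier VSSA that satisfies (1).

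## II. Existing Algorithms

We first show what limits the speed of the established schemes.

### A. The Four Pursuit Algorithms

A pursuit algorithm samples each action $n_0\ge1$ times at the outset and estimates $d_i$ by the observed frequency of reward. An update favors an action $m$ with the highest estimate.

- In the continuous (CP) schemes, it replaces $\mathbf P$ by $(1-\lambda)\mathbf P+\lambda\mathbf e_m$.
- In the discretized (DP) schemes, whose resolution is $N=1/\lambda$, it replaces each $p_j$ with $j\ne m$ by $\max\{p_j-\lambda/r,0\}$ and gives the remainder to $m$.

The reward–penalty versions update at every iteration, and the reward–inaction versions update only on rewards. This gives $\mathrm{CP_{RP}}$, $\mathrm{CP_{RI}}$, $\mathrm{DP_{RP}}$ and $\mathrm{DP_{RI}}$.

Their common weakness is that an action which has never led receives at most a fraction $1/r$ of the trials, however close it is to the leader.

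*Theorem 1:* Suppose that all $d_i$ lie in $[a,1-a]$, where $a>0$. There is a $c_0>0$, depending only on $a$ and $n_0$, such that each of the four pursuit algorithms satisfies
$$\tau^*(\delta)\ \ge\ \frac{a^2r}{128\,\Delta_2^2}\,\ln\frac{c_0\Delta_2^4}{\delta}.$$

*Proof:* Generate in advance an infinite sequence of responses for each action. Put $h=a\Delta_2/4$. Let $Q$ be the law under which $d_1$ is replaced by $q=d_2-2h$, and note that $q\ge a/2$.

The running means of nonnegative i.i.d. variables $X_i$ form a reverse martingale. Hence they ever reach a level $x$ with probability at most $E[X_1]/x$. Apply this to the rewards of action 1 and to the penalties of action 2. With $Q$-probability at least $h^2$, all running means of action 1 are below $d_2-h$ and all those of action 2 are above it. On this event action 1 never leads.

Let $Z(t)$ count the choices of action 1 after initialization. Stop the process at $\tau$, or when action 1 first leads. Until then $p_1\le1/r$, and in all four schemes every reward lowers $p_1/\lambda$ by at least $p_1$. Under $Q$, a reward has probability at least $a/2$. Thus one iteration multiplies $\exp(aZ/8+p_1/\lambda)$, in conditional expectation, by at most
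$$1-\tfrac a2(1-e^{-p_1})+p_1(e^{a/8}-1)\le1.$$
By the maximal inequality for supermartingales, $Z$ reaches $n$ with $Q$-probability at most $\exp(1/(r\lambda)-an/8)$. This is at most $h^2/2$ for
$$n=\left\lceil\frac8a\Big(\frac1{r\lambda}+\ln\frac2{h^2}\Big)\right\rceil.$$

Let $B$ be the event that, before $\tau$, action 1 never leads and $Z$ stays below $n$. Then $Q(B)\ge h^2/2$. The event $B$ implies an error, and it involves only the first $n_0+n$ responses of action 1. Under the true law, the likelihood ratio of one such response has second moment
$$1+\frac{(d_1-q)^2}{d_1(1-d_1)}\le1+\frac{4\Delta_2^2}a.$$
The Cauchy–Schwarz inequality now gives
$$\mathrm{err}\ge Q(B)^2e^{-4(n_0+n)\Delta_2^2/a}\ge c_0\Delta_2^4\exp\Big(-\frac{32\Delta_2^2}{a^2r\lambda}\Big),$$
where we used the boundedness of $\Delta_2^2\ln(1/\Delta_2)$.

No probability rises by more than $\lambda$ in one iteration, so $\tau\ge1/(4\lambda)$. Combining this with $\mathrm{err}\le\delta$ proves the theorem. ∎

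### B. The Linear Reward–Inaction ($\mathrm{L_{RI}}$) Algorithm

The $\mathrm{L_{RI}}$ scheme replaces $\mathbf P$ by $(1-\lambda)\mathbf P+\lambda\mathbf e_i$ when action $i$ is rewarded, where $0<\lambda<1$. For $r\ge6$, consider the environment
$$\mathbf E_r:\qquad d_1=\frac12+\frac1{4\sqrt r},\qquad d_2=\frac12,\qquad d_3=\dots=d_r=\frac14.$$
Here $k\le2$ and $H\le32r$.

*Theorem 2:* In $\mathbf E_r$, the $\mathrm{L_{RI}}$ scheme satisfies $\tau^*(\delta)\ge\frac13r^{3/2}\ln(1/\delta)$ for all $\delta\le1/6$.

*Proof:* If none of the first $n$ rewards went to action 1, the next one does so with probability at most $3(1-\lambda)^n/r\le1/2$. Action 1 is therefore never rewarded with probability at least $e^{-6/(r\lambda)}$. Thus $\mathrm{err}\le\delta$ forces $1/\lambda\ge(r/6)\ln(1/\delta)$.

The ratio $x=p_1/(p_1+p_2)$ starts at $1/2$. Its expected increment is
$$\frac{\lambda(p_1+p_2)\,x(1-x)\,\Delta_2}{(1-\lambda)(p_1+p_2)+\lambda}\le\frac{\lambda\Delta_2}4.$$
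We may assume that $E[\tau]<\infty$. Since $E[x(\tau)]\ge T(1-\delta)\ge5/8$, we obtain $E[\tau]\ge1/(2\lambda\Delta_2)=2\sqrt r/\lambda$. ∎

## III. New Algorithm

### A. Self-Annealing Reward–Inaction ($\mathrm{SA_{RI}}$) Algorithm

The scheme is most easily described in a system of coordinates for $\mathbf P$. Put
$$\eta=1-T,\qquad \ell=\ln(r/\eta),\qquad \mu=48\lambda\ell/\eta,$$
and note that $\ell>2$. For $z\ge0$ and $x\ge0$, define
$$g(z)=\Big(1-\frac1\ell\Big)e^{-z}+\frac1{\ell(1+z^2)},\qquad \varphi(x)=\frac{1+\sqrt{1+4x}}2.$$
The function $g$ decreases strictly from 1 to 0. We shall use the elementary relations
$$e^{-z}\le g(z)\le\frac1{1+z^2},\qquad \varphi(x)(\varphi(x)-1)=x,\qquad 1+x\le\varphi(x)^2\le2(1+x).\tag{2}$$

To a vector of *scores* $\mathbf u\in\mathbb R^r$ we associate the *deficits* $y_i$, the *temperature* $\theta$ and the scaled deficits $z_i$:
$$y_i=\max_ju_j-u_i,\qquad\theta=\varphi(\bar y+\mu y_{\max}),\qquad z_i=y_i/\theta.\tag{3}$$
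A *leader* is now an action with zero deficit. The probability vector $\mathbf P=\Psi(\mathbf u)$ is given by
$$S=\sum_{i=1}^rg(z_i)-1,\qquad p_i=\frac{g(z_i)+S/r}{1+2S}.\tag{4}$$
Thus $S\in(0,r-1]$ is the total weight of the leader's competitors.

The scores need not be stored, because they can be recovered from $\mathbf P$.

*Theorem 3:* The vector $\mathbf P=\Psi(\mathbf u)$ determines $\mathbf u$, up to a common additive constant, through
$$S=\frac{1-p_{\max}}{2p_{\max}-1/r},\qquad z_i=g^{-1}\big((1+2S)p_i-S/r\big),\qquad u_i=-(1+\bar z+\mu z_{\max})\,z_i.\tag{5}$$

*Proof:* A leader has $g(z_i)=1$, so $p_{\max}=(1+S/r)/(1+2S)$. This gives $S$, and (4) then gives the $z_i$. Dividing $\theta(\theta-1)=\bar y+\mu y_{\max}$ by $\theta$ yields $\theta=1+\bar z+\mu z_{\max}$. Finally, $y_i=\theta z_i$. ∎

**ALGORITHM $\mathrm{SA_{RI}}$**

**Parameters**

$\lambda$: a fixed positive learning parameter.

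$T$: the convergence threshold.

**Method**

**Initialize** $\mathbf P(0)$ to the uniform vector.

**Repeat**

Step 1) Draw an action $i$ from $\mathbf P(t)$ and observe the response.

Step 2) **If** it is a penalty, **Then** set $\mathbf P(t+1)=\mathbf P(t)$. **Else** compute $S$ and $\mathbf u$ from $\mathbf P(t)$ by (5), and set
$$\mathbf P(t+1)=\Psi(\mathbf u+J_i\mathbf e_i),\qquad J_i=\frac{\lambda}{p_i(t)\,S}.\tag{6}$$

**Until** some action probability is at least $T$.

**END ALGORITHM $\mathrm{SA_{RI}}$**

This is a reward–inaction VSSA in the sense of Definition 1. Its updating rule is continuous and symmetric in the actions. Multiplying all the $d_i$ by a common factor does not change the law of the sequence of updates, so that sequence carries no estimate of their absolute size.

The three small terms in the definition have separate purposes. The term $S/r$ keeps the *average* score accurate. The inverse-square part of $g$ keeps each *individual* score roughly accurate. The term $\mu y_{\max}$ prevents a rarely chosen action from jumping far past the leader.

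For the analysis, put
$$K=\frac{\bar\Delta}{\lambda d_1},\qquad\Gamma=\frac{rd_1}{\eta\Delta_2}.$$
Throughout this section we assume that
$$K\ \ge\ \frac{A\,\ell\ln\Gamma}{\eta},\tag{7}$$
where $A\ge384$ is a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants. They may change from line to line and do not depend on $A$.

We record some consequences of the definitions. First, $\Delta_2/2\le\bar\Delta\le d_1$, and so
$$\bar\Delta^2G\ge\tfrac14,\qquad H\ge1/d_1,\qquad \lambda KH=\bar\Delta G,\qquad \mu d_1\le\bar\Delta/8,\qquad\mu\le\tfrac18.\tag{8}$$
Second, (5) shows that $S>\eta/2$ before time $\tau$, and that $S\le1/4$ at time $\tau$. Third,
$$J_i=\frac{\lambda(2+1/S)}{g(z_i)+S/r}.\tag{9}$$
Before $\tau$ we have $2+1/S\le3/\eta$. Since also $\mu z_i^2\le\theta z_i=y_i$, it follows that
$$J_i\le\frac\mu{16}(1+z_i^2)\le\frac{1+y_i}{16},\qquad J_i\le\frac{6\lambda r}{\eta^2}.\tag{10}$$

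We represent the scores by starting from $\mathbf u(0)=\mathbf 0$ and adding $J_i$ to $u_i$ at each reward of action $i$. All processes are stopped at $\tau$. Define
$$s(t)=\sum_{t'<t}\frac\lambda{S(t')},\qquad M_i(t)=u_i(t)-d_is(t).$$
The increments of $s$ lie between $\lambda/r$ and $2\lambda/\eta\le1$. Since $p_id_iJ_i=\lambda d_i/S$, each $M_i$ is a martingale. Its increment has absolute value at most $J_i$ and conditional variance at most $d_1J_i\,(s(t+1)-s(t))$.

We shall use Freedman's inequality [8]. If a martingale starts at zero, has increments bounded in absolute value by $B$, and has total conditional variance at most $V$, then
$$\Pr\Big[\sup_t|M(t)|\ge\rho\Big]\le2\exp\Big(-\frac{\rho^2}{2(V+B\rho)}\Big).\tag{11}$$

### B. Speed of the $\mathrm{SA_{RI}}$ Algorithm

The bound on $E[\tau]$ is proved in three stages. We show that convergence is fast while the scores stay near their means, that they rarely stray, and that the exceptional runs contribute little.

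Put
$$\omega(s)=\sqrt{1+s\bar\Delta},\qquad x_i(s)=\frac{s\Delta_i}{\omega(s)}.$$
Each $x_i$ is nondecreasing, with derivative at most 1. Let $\nu$ be the first time $t\le\tau$ at which one of the inequalities
$$|M_i(t)|\le\frac{\omega(s(t))+s(t)\Delta_i}8,\qquad i=1,\dots,r,\tag{12}$$
fails. If there is no such time, let $\nu=\infty$.

*Theorem 4:* On every run, $\min\{\tau,\nu\}\le CKH$.

*Proof:* Let $t<\min\{\tau,\nu\}$, and write $s=s(t)$ and $\omega=\omega(s)$. By (12),
$$\tfrac78s\Delta_j-\tfrac14\omega\ \le\ u_1-u_j\ \le\ \tfrac98s\Delta_j+\tfrac14\omega.$$
Hence $y_1\le\omega/4$, and for every $j$,
$$\tfrac78s\Delta_j-\tfrac14\omega\ \le\ y_j\ \le\ \tfrac98s\Delta_j+\tfrac12\omega.$$
Using (8) and $\omega\le\omega^2$, we get $\omega^2/4\le1+\bar y+\mu y_{\max}\le2\omega^2$. By (2), $\omega/2\le\theta\le2\omega$. Consequently,
$$\tfrac13(1+x_j(s))\le1+z_j\le3(1+x_j(s)).\tag{13}$$
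Put $\psi(x)=(1+x)^{-4}+\ell^{-1}(1+x)^{-2}$. Since $g(z_1)\le1$,
$$S(t)\le\sum_{j\ge2}g(z_j)\le C\sum_{j\ge2}\psi(x_j(s)).\tag{14}$$

The right side of (14) is at most $CG(1+s\bar\Delta)/s^2$, whereas $S(t)>\eta/2$. So either $s\le1/\bar\Delta\le4\bar\Delta G$, or $s\le C\bar\Delta G/\eta$. As $\bar\Delta G\ge1/4$, in both cases
$$s(t+1)\le s^*:=C\bar\Delta G/\eta.\tag{15}$$

Between $s(t)$ and $s(t+1)$, the quantity $1+x_j$ changes by at most a factor of 2. Summing $\lambda=S(t)(s(t+1)-s(t))$ over $t$ and using (14), we obtain
$$\lambda\min\{\tau,\nu\}\le C\sum_{j\ge2}\int_0^{s^*}\psi(x_j(s))\,ds.$$
Let $s_j=1/\Delta_j+\bar\Delta/\Delta_j^2$. For $s\ge s_j$ we have $x_j(s)^2\ge s/s_j$. The $j$th integral is therefore at most
$$3s_j+\frac{s_j}\ell\ln^+\frac{s^*}{s_j}\ \le\ 4s_j+\frac{\eta s^*}r,$$
because $\ln^+(s^*/s_j)\le\ell+\eta s^*/(rs_j)$.

Chebyshev's sum inequality, applied to the oppositely ordered sequences $\Delta_j$ and $\Delta_j^{-2}$, gives
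$$\sum_{j\ge2}\frac1{\Delta_j}\le\frac r{r-1}\bar\Delta G.$$
Thus $\sum_{j\ge2}s_j\le3\bar\Delta G$. We conclude that $\lambda\min\{\tau,\nu\}\le C\bar\Delta G=C\lambda KH$. ∎

*Theorem 5:* $\Pr[\nu<\infty]\le C\Gamma^2e^{-c\eta K/\ell}$.

*Proof:* Consider the levels $v=2^n/d_1$, $n\ge0$. Suppose that (12) first fails for action $i$, and let $v$ be the smallest level with $s(\nu)\le v$. Then
$$|M_i(\nu)|\ge\rho:=\frac{\omega(v)+v\Delta_i}{24}=\frac{\omega(v)(1+x_i(v))}{24}.$$
For $n\ge1$ this holds because $s(\nu)>v/2$. For $n=0$ it holds because $\omega(v)+v\Delta_i\le3$. Note also that $\rho\le d_1v$.

Now fix $i$ and $v$. Retain only those increments of $M_i$ for which $t<\min\{\tau,\nu\}$ and $s(t+1)\le v$. These conditions are known at time $t$, so the result is a martingale. By (10) and (13), its increments are bounded by $B=\mu(1+x_i(v))^2$. Its total conditional variance is at most $V=d_1Bv$. The exponent in (11) is therefore at least
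$$\frac{\rho^2}{4d_1Bv}=\frac{\omega(v)^2}{2304\,\mu d_1v}\ge\frac{\bar\Delta}{2304\,\mu d_1}=\frac{c\,\eta K}{\ell}.$$

By (15), $d_1s(\nu)\le d_1s^*\le C\Gamma^2$, so at most $C\ln\Gamma$ levels can occur. A union bound over the levels and the actions completes the proof. ∎

*Theorem 6:* $E[\tau]\le CKH$.

*Proof:* We first bound the second moment of $\tau$ crudely. Suppose that $t<\tau$ and that $|M_i(t)|\le s\Delta_2/4$ for all $i$, where $s=s(t)\ge1/d_1$. Then action 1 leads, and $s\Delta_2/2\le y_j\le2sd_1$ for $j\ge2$. By (2), $\theta^2\le10sd_1$, and hence
$$\frac\eta2<S\le\sum_{j\ge2}z_j^{-2}\le\frac{40rH}s.$$
This is impossible when $s\ge80rH/\eta$.

Before $\tau$ we have $s(t)\ge\lambda t/r$. So for $t\ge t_1:=80r^2H/(\lambda\eta)$, the event $\tau>t$ forces $|M_i(t)|>\lambda t\Delta_2/(4r)$ for some $i$. Apply (11) up to time $t$, with $B=6\lambda r/\eta^2$ and $V=2\lambda td_1B/\eta$. This gives
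$$\Pr[\tau>t]\le2r\exp\Big(-\frac{t\,\eta^3\Delta_2^2}{768\,r^3d_1}\Big)\le2r\exp\Big(-\frac t{768\,\Gamma^3H}\Big),\qquad t\ge t_1.$$
Since $1/\lambda\le2Kd_1/\Delta_2$, we have $t_1\le160\,\Gamma^2KH$. It follows that $E[\tau^2]\le C\Gamma^7(KH)^2$.

By Theorems 4 and 5 and the Cauchy–Schwarz inequality,
$$E[\tau]\le CKH+\big(E[\tau^2]\Pr[\nu<\infty]\big)^{1/2}\le CKH\big(1+\Gamma^{9/2}e^{-c\eta K/\ell}\big).$$
By (7), the last factor is at most 2 when $A$ is large. ∎

### C. Accuracy of the $\mathrm{SA_{RI}}$ Algorithm

The exponent in Theorem 5 loses a factor $\ell/\eta$. The next theorem avoids this loss by following only three quantities: the score of the best action, the score of one rival, and the average score.

*Theorem 7:* $\mathrm{err}\le e^{-K/250}$.

*Proof:* Let $\sigma$ be the first time $t\le\tau$ at which $y_1\ge\varphi(\bar y)$, with $\sigma=\infty$ if there is none. By Theorem 6, $\tau$ is finite almost surely. If a wrong action reaches the threshold, then $e^{-z_1}\le g(z_1)\le S\le1/4$ at time $\tau$. This gives $y_1>\theta\ge\varphi(\bar y)$. Thus an error implies $\sigma<\infty$.

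*Step 1: A family of supermartingales.* For $m\ne1$ and an integer $n\ge2$, put $b=1/(2n)$ and
$$\Lambda=u_m-u_1-b(u_m-\bar u)=\sum_i\gamma_iu_i.$$
Here $\gamma_m=1-b+b/r$, $\gamma_1=-1+b/r$, and $\gamma_j=b/r$ for the other actions. In particular, $\sum_i|\gamma_i|\le2$.

Call an iteration $t<\tau$ *$m$-critical* if $u_m>u_1$ and $y_1<\varphi(\bar y)$. At such an iteration $z_m\le z_1<1$, and action 1 is not a leader. So $g(z_m)$, $g(z_1)$ and $S$ are all at least $1/e$. Since $e(2+e)<13$, (9) gives $J_1,J_m\le13\lambda$, and $J_j\le13\lambda r$ for every $j$.

The increment $\xi$ of $\Lambda$ at an $m$-critical iteration therefore satisfies $|\xi|\le13\lambda$. Conditionally on the past,
$$E[\xi]=\frac\lambda S\sum_i\gamma_id_i=-\frac{\lambda D}S,\qquad E[\xi^2]\le13\lambda\,E|\xi|\le\frac{26\lambda^2d_1}S,$$
where $D=(1-b)\Delta_m+b\bar\Delta\le d_1$.

Let $\kappa=D/(26\lambda d_1)$. Then $|\kappa\xi|\le1/2$, and the inequality $e^x\le1+x+x^2$ yields $E[e^{\kappa\xi}]\le1$. Hence, from any given time, the conditional probability that $\Lambda$ rises by $n/4$ during an unbroken run of $m$-critical iterations is at most
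$$e^{-\kappa n/4}\le\exp\Big(-\frac K{208}-\frac{n\Delta_2}{208\,\lambda d_1}\Big).\tag{16}$$

*Step 2: Every error contains such a rise.* Suppose that $\sigma<\infty$. Let $m$ be a leader at time $\sigma$, let $\vartheta=\varphi(\bar y(\sigma))$, and let $n=\lceil\vartheta\rceil$. Since $y_1(\sigma)\ge1$, we have $m\ne1$ and $n\ge2$. By (2),
$$\Lambda(\sigma)=y_1-b\bar y\ge\vartheta-\frac{\vartheta(\vartheta-1)}{2n}\ge\frac{\vartheta+1}2\ge\frac n2.$$

Let $t_0$ be the last time before $\sigma$ at which $u_m\le u_1$. It exists because $\mathbf u(0)=\mathbf 0$. Write $f=\varphi(\bar y(t_0))$, so that $y_1(t_0)<f$. At time $t_0$ we have $u_1-\bar u=\bar y-y_1\ge(f-1)^2-1$. Therefore
$$\Lambda(t_0)=(1-b)(u_m-u_1)-b(u_1-\bar u)\le b-b(f-1)^2.$$

At iteration $t_0$, action $m$ is rewarded and passes action 1, so $y_m<y_1+J_m$. By (10), $J_m\le(1+y_1)/15\le2f/15$. Maximizing over $f$, we find
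$$\Lambda(t_0+1)\le b-b(f-1)^2+\frac{2f}{15}\le\frac1{2n}+\frac2{15}+\frac{2n}{225}\le\frac n4.$$
The iterations $t_0+1,\dots,\sigma-1$ are all $m$-critical, and $\Lambda$ rises by at least $n/4$ during them.

*Step 3: Summation.* Each such run begins immediately after a reward to $m$. The expected total number of rewards before $\tau$ is at most $d_1E[\tau]$. Summing (16) over these starting points and over $n$ gives
$$\mathrm{err}\le d_1E[\tau]\,\frac{208\,\lambda d_1}{\Delta_2}\,e^{-K/208}\le\frac{Cd_1^2\,\bar\Delta G}{\Delta_2}\,e^{-K/208}\le C\Gamma^3e^{-K/208}.$$
Here we used Theorem 6 and (8). By (7), the right side is at most $e^{-K/250}$ when $A$ is large. ∎

We can now state the main result.

*Theorem 8:* There is an absolute constant $C$ with the following property. For every $r\ge2$, every $T\in[3/4,1)$, every environment with a unique best action and every $\delta\in(0,1)$, the $\mathrm{SA_{RI}}$ algorithm satisfies
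$$\tau^*(\delta)\le CH\left[\ln\frac1\delta+\frac1{1-T}\,\ln\frac r{1-T}\,\ln\frac{rd_1}{(1-T)\Delta_2}\right].$$
Moreover, $E[\tau]\le CH\ln(1/\mathrm{err})$ for every $\lambda$ that satisfies (7).

*Proof:* The second assertion combines Theorems 6 and 7. For the first, apply the same theorems with $\lambda=\bar\Delta/(d_1K)$, where
$$K=\max\{250\ln(1/\delta),\ A\ell\ln\Gamma/\eta\}.\qquad∎$$

## IV. Comparative Results

We first compare the new scheme with the pursuit schemes, giving each its best parameter.

*Theorem 9:* Suppose that all $d_i$ lie in $[a,1-a]$. There are positive constants $c_1$ and $C_1$, depending only on $a$ and $n_0$, such that whenever $\ln(1/\delta)\ge C_1\ell\ln\Gamma/\eta$, each of the four pursuit algorithms satisfies
$$\tau^*_{\rm pursuit}(\delta)\ \ge\ c_1\,\frac rk\,\tau^*_{\mathrm{SA_{RI}}}(\delta).$$

*Proof:* Since $1/\Delta_2\le\Gamma/a$, a large $C_1$ makes the logarithm in Theorem 1 at least $\frac12\ln(1/\delta)$. Theorem 8 gives $\tau^*_{\mathrm{SA_{RI}}}(\delta)\le Ck\Delta_2^{-2}\ln(1/\delta)$. ∎

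In this range, pursuit is never ahead by more than a constant factor. It is behind by a factor of order $r$ when the best action has a bounded number of close rivals. Table I collects the results for $\mathbf E_r$.

**TABLE I.** Tuned convergence times in $\mathbf E_r$, for fixed $T$ and $n_0$, large $r$, and all $\delta\le e^{-\ln^2r}$

| Scheme | Memory | $\tau^*(\delta)/\ln(1/\delta)$ |
|---|---|---|
| $\mathrm{CP_{RP}},\ \mathrm{CP_{RI}},\ \mathrm{DP_{RP}},\ \mathrm{DP_{RI}}$ | $\mathbf P$ and $2r$ counters | $\Omega(r^2)$ |
| $\mathrm{L_{RI}}$ | $\mathbf P$ only | $\Omega(r^{3/2})$ |
| $\mathrm{SA_{RI}}$ | $\mathbf P$ only | $O(r)$ |

It remains to ask whether another use of memory could do much better. Consider any family of procedures indexed by $\lambda$, with arbitrary memory and an arbitrary stopping rule. Call it *consistent* if $E[\tau]$ is finite and $\mathrm{err}\to0$ as $\lambda\to0$, in every environment with a unique best action. Define
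$$\mathrm{cost}(\mathbf d)=\limsup_{\lambda\to0}\frac{E_{\mathbf d}[\tau]}{\ln(1/\mathrm{err}(\mathbf d))}.$$
By Theorem 8, the cost of $\mathrm{SA_{RI}}$ is at most $CH$ in every environment.

A family may be designed to favor one particular environment. The lower bound is therefore stated for a neighborhood of environments of comparable difficulty. Raising an inferior action above the best one is a standard device [4], [10]. Here we iterate it, because the accuracy may differ from one environment to the next.

*Theorem 10:* Let $\mathbf d\in[a,1-a]^r$ have a unique best action, let $G$ and $k$ refer to $\mathbf d$, and let $L=\lceil\log_2r\rceil$. Every consistent family has the following properties.

1. Its cost is at least $aG/(8k)$ either in $\mathbf d$ or in the environment obtained by exchanging $d_1$ and $d_2$.
2. If $k\ge4L^2$, there is an environment $\mathbf d'$, differing from $\mathbf d$ in at most $L$ actions, such that $G/8\le G(\mathbf d')\le3G/a^2$ and
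$$\mathrm{cost}(\mathbf d')\ge\frac{aG}{256}\ge\frac{a^3}{768}H(\mathbf d').$$

*Proof:* Let $\mathrm{kl}$ denote the Bernoulli relative entropy, and let $Z_i$ be the total number of choices of action $i$. Lemma 1 of [10] states that, for any event $\mathcal B$ determined at the almost surely finite time $\tau$,
$$\sum_iE_{\mathbf d'}[Z_i]\,\mathrm{kl}(d_i',d_i'')\ge\mathrm{kl}\big(\Pr\nolimits_{\mathbf d'}[\mathcal B],\Pr\nolimits_{\mathbf d''}[\mathcal B]\big).$$
Suppose that $\mathbf d'$ and $\mathbf d''$ have different best actions, and let $\mathcal B$ be the event that the best action of $\mathbf d'$ is declared. Write $R=\ln(1/\mathrm{err})$. Since $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$, consistency gives, for small $\lambda$,
$$\sum_iE_{\mathbf d'}[Z_i]\,\mathrm{kl}(d_i',d_i'')\ge\tfrac12R(\mathbf d'').\tag{17}$$
All reward probabilities used below lie in $[a,1-a/2]$, where
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{4(x-y)^2}a.$$

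Each part involves finitely many environments. We may assume that their costs are finite. Let $W$ exceed all these costs, and fix $\lambda$ so small that (17) and $E[\tau]\le WR$ hold throughout. By (17), the values of $R$ are finite.

For part 1, (17) gives $R(\mathbf d'')\le(8\Delta_2^2W/a)R(\mathbf d')$ for both orderings of the two environments. Hence $W\ge a/(8\Delta_2^2)=aG/(8k)$.

For part 2, let $I=\{j\ge2:\Delta_j\le\sqrt r\,\Delta_2\}$. After any $L$ or fewer actions are removed from $I$, the remaining ones satisfy
$$\sum_j\Delta_j^{-2}\ge\frac{k-1-L}{\Delta_2^2}\ge\frac G2.\tag{18}$$
Put $h=a\Delta_2/(2L)$. An environment of *level* $l\le L$ is obtained from $\mathbf d$ by raising $l$ distinct actions of $I$ to the values $d_1+h,\dots,d_1+lh$. The gaps of the other inferior actions at most double, and the new gaps are $h,\dots,lh$. By (18) and $k\ge4L^2$, every such environment $\mathbf d'$ satisfies
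$$\frac G8\le G(\mathbf d')\le G+\frac{\pi^2}{6h^2}\le\frac{3G}{a^2}.$$

Let $\mathbf d'$ have level $l<L$. For each unused $j\in I$, let $\mathbf d'_{+j}$ be the environment of the next level in which $j$ is raised. By (17),
$$E_{\mathbf d'}[Z_j]\ge\frac{a\,R(\mathbf d'_{+j})}{32\Delta_j^2}.$$
Summing over $j$ and using (18), we find a $j$ with
$$R(\mathbf d'_{+j})\le\zeta R(\mathbf d'),\qquad\zeta=\frac{64W}{aG}.$$
Repeating this step produces an environment $\mathbf d^{L}$ of level $L$ with $R(\mathbf d^L)\le\zeta^LR(\mathbf d)$.

Now apply (17) in the opposite direction, with $\mathbf d'=\mathbf d^L$ and $\mathbf d''=\mathbf d$. Every relative entropy in the sum is at most $16r\Delta_2^2/a$. Therefore
$$R(\mathbf d)\le\frac{32r\Delta_2^2W}a\,R(\mathbf d^L)\le r^2\zeta^{L+1}R(\mathbf d).$$
Since $r^2\le4^L$, we get $\zeta\ge1/4$, that is, $W\ge aG/256$. Letting $W$ decrease to the largest of the costs proves the first inequality. The second follows from $H(\mathbf d')\le G(\mathbf d')\le3G/a^2$. ∎

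For fixed $a$, the cost of $\mathrm{SA_{RI}}$ is thus locally optimal up to a constant when $k$ is bounded or $k\ge4L^2$. For the intermediate values of $k$ it is locally optimal up to $O(\ln^2r)$.

## V. Conclusion

Estimates were introduced into learning automata to overcome the slowness of schemes that remember only their action probabilities. We have shown that this slowness can be removed by changing the updating rule alone. A reward–inaction automaton that reads a temperature from its own probability vector attains the order $H\ln(1/\delta)$ in every stationary environment with a unique best action. Under the equal-accuracy criterion of [14], it can outperform all four pursuit schemes by a factor proportional to the number of actions.

These are statements about orders of growth. Our constants are large, and we make no claim about the two- and ten-action benchmarks of [14], or about the ranking of the four pursuit schemes among themselves. The parameter $\lambda$ must still be chosen with some knowledge of the environment, chiefly of $\bar\Delta/d_1$. The comparisons also exclude reward probabilities near 0 or 1. It remains open whether an absolutely expedient scheme can satisfy (1), and how small the constant in Theorem 8 can be made.
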